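\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathtt{X}}
\newcommand{\Y}{\mathtt{Y}}
\newcommand{\C}{\mathtt{C}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\PiE}{\Pi_2^{\mathrm{EXP}}}
\newcommand{\ENP}{\mathrm{EXP}^{\mathrm{NP}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{The Price of a Reset:\\ Comparing Polynomial Growth Rates of Imperative Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2010, Ben-Amram showed that polynomial boundedness is PSPACE-complete for a
core language with nondeterministic bounded loops, addition, multiplication and
resets to zero. Ben-Amram and Hamilton later showed how to find tight polynomial
bounds for such loop programs, in space polynomial in the size of the program and
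the bit-size of the degree.

This paper determines the cost of comparing tight bounds. Suppose that two
programs have polynomially bounded outputs. Deciding whether the worst-case output
of the first is big-O of that of the second, on large inputs, is complete for
$\PiE=\mathrm{coNEXP}^{\mathrm{NP}}$. Comparing their degrees is $\ENP$-complete.
The lower bounds need only one loop and one reset, and no addition. Without resets,
both problems are PSPACE-complete. A reset allows the degree to be doubly
exponential. Its leading digits can still be found in polynomial space, but the
remaining digits can encode an exponential-time computation with an NP oracle.
\end{abstract}

\section{Introduction}

We may ask a complexity analyser whether the cost of a program is acceptable, or
whether it is worse than that of another program, such as its previous version.
Neither question is decidable in general. One response is to abstract programs
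into a weak \emph{core language} and to solve the problem exactly for that
language. Each feature of the core language then has a measurable price: the
change it makes to the complexity of the analysis.

Ben-Amram, Jones and Kristiansen~\cite{BJK08} gave a core language for which
polynomial boundedness is decidable in polynomial time. Ben-Amram~\cite{BA10}
added the reset \texttt{X:=0}, obtaining the language $L_r$, and showed that the
problem becomes PSPACE-complete. He asked whether finer growth rates can be
decided, and whether some natural core language has an analysis that is decidable
but harder than PSPACE.

We show that $L_r$ itself is such a language (unless PSPACE $=$ NEXP), once the
analysis has to compare polynomial growth rates. The table summarizes the
situation. Its last three rows concern programs with polynomially bounded output,
and are proved here.

\begin{center}
\begin{tabular}{lll}
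 & without resets & with resets\\ \hline
polynomial boundedness & PTIME~\cite{BJK08} & PSPACE-complete~\cite{BA10}\\
largest degree & at most exponential & doubly exponential\\
comparing degrees & PSPACE-complete & $\ENP$-complete\\
big-O comparison & PSPACE-complete & $\PiE$-complete
\end{tabular}
\end{center}

The last two problems in the right-hand column are hard for both NEXP and coNEXP.
Hence, unconditionally, neither is in NP or in coNP. For the lower bounds we store
a computation of exponential length in the \emph{exponents} of a constant number
of data variables. For the upper bounds we show that a tight bound is made of
monomials that have certificates of only exponential size.

\paragraph{Related work.}
The closest work is by Ben-Amram and Hamilton. They proved that tight multivariate
bounds exist and are computable for the reset-free language~\cite{BH20}, and that
testing a given monomial as a lower bound is PSPACE-complete~\cite{BH21}. Both
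papers discuss resets as an extension. The algorithm of~\cite{BH21} uses space
polynomial in the program size \emph{and the bit-size of the degree}. Our results
show that with resets this dependence cannot be removed, unless PSPACE $=$ NEXP.
The reset-free column of the table is close to~\cite{BH21}, and is included to
isolate the effect of the reset.

Big-O comparison has also been studied for weighted automata, where it is
undecidable in general~\cite{CKMP22}. That problem compares the two automata on
each word, whereas we compare worst cases. Our reductions borrow two known
devices: testing equality by a squared difference, familiar from probabilistic
automata~\cite{BC03}, and Krentel's treatment of oracle answers as an
optimum~\cite{Kre88}.

\section{Problem Statement}

\paragraph{Syntax and semantics.}
A program of $L_r$ has variables $\X_1,\dots,\X_n$, which hold nonnegative
integers. The grammar is
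\begin{align*}
\mathtt{e} &::= \X \mid \X\texttt{+}\Y \mid \X\texttt{*}\Y \mid \texttt{0}\\
\C &::= \texttt{skip} \mid \X\texttt{:=e} \mid \C_1\texttt{;}\C_2 \mid
\texttt{choose}\ \C_1\ \texttt{or}\ \C_2 \mid \texttt{loop}\ \X\ \{\C\}.
\end{align*}
The choice is nondeterministic. A loop runs its body any number of times from $0$
to the value of its \emph{bound} $\X$, which the body may not assign. Long
products, many-way choices and simultaneous assignments are abbreviations. We
write $|\C|$ for the length of $\C$.

\paragraph{Goals of the analysis.}
Each program has a designated output variable $\X_o$. Let $W_\C(x)$ be its largest
possible final value when the initial store is $x=(x_1,\dots,x_n)$. We call $\C$
\emph{polynomially bounded} if $W_\C$ is bounded by a polynomial. Other variables
may grow faster. As in~\cite{BH20}, asymptotic notation refers to large inputs:
$F=O(G)$ means that for some $c$ and $N_0$ we have $F(x)\le cG(x)$ whenever all
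$x_i\ge N_0$.

The \emph{degree} of a polynomially bounded $\C$ is the integer $\deg\C$ such that
$W_\C(N,\dots,N)=\Theta(N^{\deg\C})$. It is $-\infty$ if the output is always zero.
Its existence follows from Theorem~\ref{thm:monomials}. Given two polynomially
bounded programs $\C,\D$ over the same variables, we consider two problems.
\begin{quotation}
\noindent BOUND COMPARISON: Is $W_\C=O(W_\D)$?

\noindent DEGREE COMPARISON: Is $\deg\C\le\deg\D$?
\end{quotation}
The promise of polynomial boundedness can be checked in PSPACE~\cite{BA10}.

A language is in $\PiE$ if membership of $z$ can be written as
$\forall u\,\exists v\,R(z,u,v)$, where the lengths of $u,v$ and the deterministic
time needed to decide $R$ are at most $2^{\poly(|z|)}$. The class $\ENP$ is
deterministic time $2^{\poly(|z|)}$ with a SAT oracle. All reductions are
polynomial-time many-one reductions.

\paragraph{An example.}
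The following program keeps a $k$-bit counter. The variable $\mathtt{A}_i$ is
non-zero when bit $i$ is 0, and $\mathtt{B}_i$ is non-zero when it is 1. The
output is $\X$.
\begin{verbatim}
Z := 0;  X := Y;  (for all i)  A_i := Y;  B_i := Z;
loop Y {
  choose i in 1..k {
    X := X * X * A_i * B_1 * ... * B_(i-1);
    A_i := Z;  B_i := Y;  (for all j<i)  A_j := Y;  B_j := Z
} }
\end{verbatim}
Unless the chosen $i$ is the lowest 0 bit, $\X$ becomes zero and stays zero. There
can be $2^k-1$ correct choices and no more. So the program is polynomially bounded,
has $O(k^2)$ assignments, and has degree at least $2^{2^k-1}$.

\section{Background: the Analyses of~\cite{BA10} and~\cite{BH20}}

The analysis of~\cite{BA10} handles resets by \emph{contexts}, which record the
variables that hold zero. It does not compute degrees. The analysis of~\cite{BH20}
describes a loop by polynomials in the variables and in an iteration count $\tau$,
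and its upper bound rests on the following theorem. A \emph{factorization tree} of
a word has the letters as its leaves, in order. Each node stands for the factor
below it.

\begin{theorem}[Simon~\cite{Sim90}]\label{thm:simon}
Let $\varphi$ be a morphism from the non-empty words over a finite alphabet to a
finite semigroup. There is an $H$ such that every non-empty word has a
factorization tree of height at most $H$ in which each inner node either has two
children, or has children that all have the same idempotent image under $\varphi$.
\end{theorem}

We borrow contexts, the parameter $\tau$ and this use of Simon's theorem. We also
follow~\cite{BH21} in accelerating loops and in viewing bounds as sets of exponent
vectors. What we need in addition is a bound on the size of a certificate. We
therefore set up a proof system whose proofs can be read by an automaton, and
prove it correct directly.

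\section{A Proof System for Tight Bounds}

Fix a program $\C$.

\subsection{Ingredients}

\paragraph{Nodes.}
In the control-flow graph of $\C$, each edge carries an assignment or
\texttt{skip}. Each loop has a \emph{head}, with an edge that enters the loop, an
edge that leaves it, an \emph{iteration edge} into the body, and a \emph{back edge}
from the body. An \emph{activation} of the loop lasts from entering to leaving.

A \emph{node} is a pair of a program point and a context $P\subseteq\{1,\dots,n\}$.
The set of zero variables after an assignment is determined by the set before it,
so edges lift to nodes. We omit an iteration edge if the loop's bound is in $P$.
The \emph{start node} has the empty context, and we keep only the nodes reachable
from it. An \emph{exit node} is a node at the end of $\C$.

Every execution on positive inputs follows a walk in this graph. If all inputs are
at least $N\ge1$, then every non-zero value remains at least $N$.

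\paragraph{Maps.}
A \emph{map} is an $n$-tuple of polynomials in $x_1,\dots,x_n$ with nonnegative
integer coefficients and no constant terms. Polynomials are ordered
coefficientwise. A monomial is \emph{linear} if it is a single variable $x_i$.
For $0<\varepsilon\le1$ and an integer $c\ge1$, we define two modifications of a
map $f$:
\begin{itemize}
\item $f^{(\varepsilon)}$ multiplies the coefficients of all non-linear monomials
by $\varepsilon$;
\item $f^{[c]}$ multiplies all coefficients by $c$, except those of linear
monomials whose coefficient is $1$.
\end{itemize}
Clearly $f\le g$ implies $f^{[c]}\le g^{[c]}$. For any $f,g,\varepsilon,c$ there
are $\varepsilon'>0$ and $c'$ such that
\begin{equation}\label{eq:comp}
f^{(\varepsilon)}\circ g^{(\varepsilon)}\ge(f\circ g)^{(\varepsilon')},\qquad
f^{[c]}\circ g^{[c]}\le(f\circ g)^{[c']}.
\end{equation}
Indeed, the two sides of each inequality have the same monomials. The linear part
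of a composite is the product of the linear parts, so a linear coefficient $1$
arises only as a single product $1\cdot1$.

We also allow an extra variable $\tau$, which composition leaves alone. Every
monomial must still contain some $x_i$, so those containing $\tau$ are non-linear,
and \eqref{eq:comp} remains true.

\subsection{Inference rules}

A judgement $\sigma:v\xrightarrow{f}v'$ says that $\sigma$ is a \emph{schedule} from
node $v$ to node $v'$, with map $f=f^\sigma$. Informally, following $\sigma$ can
produce values of the order of $f$.

An edge from $v$ to $v'$ is a schedule. Its map is that of its assignment, with the
variables in the context of $v$ replaced by $0$. The empty schedule at $v$ has the
map of \texttt{skip}. There are two rules:
\[
\frac{\sigma:v\xrightarrow{f}v'\qquad\sigma':v'\xrightarrow{g}v''}
     {\sigma\sigma':v\xrightarrow{g\circ f}v''}\ \text{(S)}
\qquad\qquad
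\frac{\rho:v\xrightarrow{f}v\qquad i\in S(f)}
     {[\rho,i]:v\xrightarrow{a}v}\ \text{(A)}
\]
In rule (A), the node $v$ is at the head of a loop
$\texttt{loop}\ \X_\ell\ \{\B\}$. We call $[\rho,i]$ an \emph{acceleration} of this
loop. The schedule $\rho$ must be non-empty and must not leave the loop, and every
acceleration within $\rho$ must belong to a loop inside $\B$. We put
$S=S(f)=\{j: x_j\text{ is a monomial of }f_j\}$ and
\[
a_i=x_i+x_\ell\cdot f_i|_{S\setminus\{i\}},\qquad
a_j=x_j\ \ (j\in S\setminus\{i\}),\qquad a_j=0\ \ (j\notin S).
\]
Here $f_i|_{S\setminus\{i\}}$ is $f_i$ with all variables outside $S\setminus\{i\}$
set to $0$. For example, one iteration $\rho$ of
$\texttt{loop}\ \X_3\ \{\X_1\texttt{:=}\X_1\texttt{+}\X_2\}$ gives an acceleration
$[\rho,1]$ with map $(x_1+x_3x_2,\,x_2,\,x_3)$.

Thus a schedule is a sequence of \emph{steps}, each an edge or an acceleration. It
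is \emph{complete} if it leads from the start node to an exit node. Two facts
follow by induction. First, $f^\sigma$ mentions no variable in the initial context
of $\sigma$. Second, if $\sigma$ stays in a loop that does not assign $\X_j$, and
$j$ is not in the context, then $f^\sigma_j=x_j$.

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
Let $\sigma$ be a schedule from $v$, and let $0<\eta\le1$. There are
$\varepsilon>0$ and $N_0$ with the following property. From any store that has the
context of $v$ and whose non-zero entries are at least $N_0$, we can follow
$\sigma$, expanding each acceleration into a closed walk within its loop, so that:
\begin{enumerate}
\item[(i)] each step, with map $a$, takes the current store $y$ to a store at least
$a^{(\varepsilon)}(y)$;
\item[(ii)] the number of iterations given to any activation is at most $\eta$
times its bound.
\end{enumerate}
\end{lemma}

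\begin{proof}
We use induction on the nesting of accelerations. Edges satisfy (i). Let $\sigma$
have $k$ steps, and suppose that a step $[\rho,i]$ is reached with store $y$, where
$\rho$ has $r$ steps. Since $\rho$ begins with an iteration edge, $y_\ell\ge N_0$.
Repeat $\rho$ exactly $t=\lfloor\eta y_\ell/(2kr)\rfloor$ times, expanding each
repetition by the induction hypothesis.

By \eqref{eq:comp}, each repetition has at least the effect of
$(f^\rho)^{(\varepsilon')}$ for a fixed $\varepsilon'>0$. So no variable in $S$
decreases from one repetition to the next, and each repetition adds at least
$\varepsilon' f^\rho_i|_{S\setminus\{i\}}(y)$ to $\X_i$. For large $N_0$ we have
$t\ge\eta y_\ell/(4kr)$, which gives (i).

An activation that begins inside a repetition also ends there, and is covered by
the induction hypothesis. Any other activation receives at most $k\le\eta N_0/2$
iterations from the edges of $\sigma$. It receives at most $\eta/(2k)$ times its
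bound from each acceleration of its loop. This gives (ii).
\end{proof}

Taking $\eta=1$, we obtain $f^\sigma_o=O(W_\C)$ for every complete schedule
$\sigma$.

\begin{definition}
Let $\sigma$ have steps with maps $a^1,\dots,a^k$. A \emph{chain} along $\sigma$ is
a sequence $j_0,\dots,j_k$ such that $x_{j_{r-1}}$ occurs in $a^r_{j_r}$ for each
$r$. The $r$th link is \emph{non-linear} if $x_{j_{r-1}}$ occurs there in a
non-linear monomial. An index $j$ is \emph{useful} at $v$ if it is not in the
context of $v$, and there is a chain from $j$ to $o$ along some schedule from $v$
to an exit node.
\end{definition}

If $x_u$ occurs in $f^\sigma_j$, then there is a chain from $u$ to $j$ along
$\sigma$. If it occurs in a non-linear monomial, some such chain has a non-linear
link. In particular, the components of $f^\sigma$ that are useful at the end of
$\sigma$ mention only variables that are useful at its beginning.

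\begin{lemma}\label{lem:cycle}
Let $\C$ be polynomially bounded, let $\sigma$ be a schedule from $v$ to $v$, and
let $j$ be useful at $v$.
\begin{enumerate}
\item[(a)] No chain from $j$ to $j$ along $\sigma$ has a non-linear link.
\item[(b)] If $x_j$ occurs in $f^\sigma_j$, then $f^\sigma_j=x_j+r$, where $x_j$
does not occur in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_0$ be a walk from the start node to $v$, and let $\sigma_1$ witness
that $j$ is useful. Use the input $(N,\dots,N)$. In Lemma~\ref{lem:sound}, each link
of a chain passes on at least $\varepsilon$ times the value it receives. A
non-linear link passes on at least $\varepsilon N$ times that value. If (a) failed,
the schedule $\sigma_0\sigma^k\sigma_1$ would yield output $\Omega(N^k)$ for every
fixed $k$, a contradiction.

By (a), part (b) can fail only if the monomial $x_j$ has coefficient at least 2 in
$f^\sigma_j$. The linear part of an acceleration is a restriction of the identity.
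Deleting the accelerations from $\sigma$ therefore leaves a closed walk that at
least doubles $\X_j$. Follow $\sigma_0$ and repeat this walk $\Omega(N)$ times,
using at most $N/2$ edges in all. Then follow $\sigma_1$, with $\eta=1/2$. No loop
bound is exceeded, and the output is $2^{\Omega(N)}$, a contradiction.
\end{proof}

\subsection{Completeness}

\begin{lemma}\label{lem:complete}
Let $\C$ be polynomially bounded. For every subcommand $\B$ there are a finite set
$\Sigma_\B$ of schedules within $\B$ and a constant $c$ with the following
property. Suppose that an execution of $\C$ on positive inputs enters $\B$ at node
$v$ with store $x$, and next leaves it at node $v'$ with store $y$. Then some
$\sigma\in\Sigma_\B$ from $v$ to $v'$ satisfies $y_j\le(f^\sigma)^{[c]}_j(x)$ for
all $j$ useful at $v'$.
\end{lemma}

\begin{proof}
We use structural induction. Atomic commands and choices are immediate, and
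sequencing follows from \eqref{eq:comp}. Consider a loop with bound $\X_\ell$.
Throughout the proof we ignore components that are not useful.

\medskip\noindent\emph{Words and types.}
A \emph{letter} consists of the iteration edge, a schedule from the finite set for
the body, and the back edge. We keep only the letters needed to bound some
execution. Useful variables hold non-zero values, so all useful components of a
letter's map are non-zero. A \emph{word} is a non-empty sequence of consecutive
letters.

The \emph{type} of a word $w$ from $v$ to $v'$ is $(v,E,v')$, where $E$ is the set
of pairs $(u,j)$ such that $x_u$ occurs in $f^w_j$. Since no component is zero,
concatenating words composes these relations. The types, together with a zero for
sequences that do not match up, form a finite semigroup.

Let $U_w$ be the composite of the maps $(f^\sigma)^{[c]}$ over the letters $\sigma$
of $w$. An activation with $t\ge1$ iterations gives a word $w$ of length
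$|w|=t\le x_\ell$, with $y\le U_w(x)$.

An \emph{accelerated word} $\pi$ is a non-empty schedule made of letters and of
accelerations $[\rho,i]$ in which $\rho$ is a word. Let $\pi^\circ$ be the word
obtained by replacing each such $[\rho,i]$ with $\rho$. The type of $\pi$ is defined
as that of $\pi^\circ$. Let $g^\pi(x,\tau)$ be defined like $f^\pi$, but with $\tau$
in place of the factor $x_\ell$ that rule (A) introduces for these accelerations.
The loop does not change $\X_\ell$, so $f^\pi=g^\pi(x,x_\ell)$. Comparing each
acceleration with its $\rho$, we also have:
\begin{enumerate}
\item[(P1)] $g^\pi(x,0)\le f^{\pi^\circ}$;
\item[(P2)] if $x_u$ occurs in $g^\pi_j$, then it occurs in $f^{\pi^\circ}_j$.
\end{enumerate}

\noindent\textbf{Claim.} \emph{For every $h$ there are a finite set $\Pi_h$ of
accelerated words and a constant $c_h$ such that, if $w$ has a tree of height at
most $h$ as in Theorem~\ref{thm:simon}, then some $\pi\in\Pi_h$ of the same type
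satisfies $U_w\le(g^\pi)^{[c_h]}(x,|w|)$ coefficientwise.}

\medskip
The Claim, with $h=H$, proves the lemma: we get
$y\le(g^\pi)^{[c_H]}(x,x_\ell)=(f^\pi)^{[c_H]}(x)$. We attach the edges that enter
and leave the loop, and add the schedules with no iteration.

We prove the Claim by induction on $h$. A letter serves as its own $\pi$. At a root
with at most $\max(2,n)$ children, concatenate their accelerated words and use
\eqref{eq:comp}. There remains a root whose children $w_1,\dots,w_m$, with $m>n$,
all have the same idempotent type $(v,E,v)$. Let $\pi_k\in\Pi_{h-1}$ correspond to
$w_k$, and put
\[
t=|w|,\qquad F_k=(g^{\pi_k})^{[c_{h-1}]}(x,|w_k|),\qquad
z^0=x,\qquad z^k=F_k(z^{k-1}).
\]
The $z^k$ are vectors of polynomials, and $U_w\le z^m$. All constants below depend
only on $\Pi_{h-1}$ and $c_{h-1}$.

\medskip\noindent\emph{Triangular form.}
Let $S=\{j:(j,j)\in E\}$. Write $u\prec j$ if $u\ne j$ and $(u,j)\in E$. The
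relation $E$ is transitive. If $u\prec j\prec u$, then $j\in S$, and $f^{w_2}_j$ is
$x_j$ plus a polynomial that contains $x_u$. As both $f^{w_1}_j$ and $f^{w_1}_u$
contain $x_j$, the word $w_1w_2$ would violate Lemma~\ref{lem:cycle}(b). Hence
$\prec$ is a strict partial order.

For $j\in S$, the variable $x_j$ occurs in $(U_{w_k})_j$, and hence in
$g^{\pi_k}_j$. By Lemma~\ref{lem:cycle}(b) and (P2), both $g^{\pi_k}_j$ and
$(F_k)_j$ consist of $x_j$ plus a polynomial in variables $\prec j$. For
$j\notin S$, they contain only variables $\prec j$.

Put $\delta^k_j=z^k_j-z^{k-1}_j$ for $j\in S$, and $\delta^k_j=z^k_j$ otherwise.
In both cases, $\delta^k_j$ is the value at $z^{k-1}$ of a part of $(F_k)_j$ that
contains only variables $\prec j$. In particular, $z^k_s$ is non-decreasing in $k$
for $s\in S$.

\medskip\noindent\emph{Looking back $n$ factors.}
Let $\hat z^j$ be the vector that agrees with $z^m$ on $\{s\in S:s\prec j\}$ and is
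zero elsewhere. Suppose that every $\prec$-increasing sequence ending in $j$ has at
most $e$ elements. We show by induction on $e$ that
\begin{equation}\label{eq:back}
\delta^k_j\le(F_k\circ\dots\circ F_{k-e+1})_j(\hat z^j)\qquad(e\le k\le m).
\end{equation}
Let $y=(F_{k-1}\circ\dots\circ F_{k-e+1})(\hat z^j)$. It suffices to show that
$z^{k-1}_i\le y_i$ for all $i\prec j$. If $i\in S$, then
$z^{k-1}_i\le z^m_i=\hat z^j_i\le y_i$. If $i\notin S$, apply the induction
hypothesis to $\delta^{k-1}_i$, and use $\hat z^i\le\hat z^j$.

For $n\le k\le m$, let $\omega_k=\pi_{k-n+1}\cdots\pi_k$, let $G_k=g^{\omega_k}$,
and let $T_k=|w_{k-n+1}\cdots w_k|$. The $\omega_k$ come from a fixed finite set.
By \eqref{eq:back} with $e=n$ and by \eqref{eq:comp},
\begin{equation}\label{eq:window}
\delta^k_j\le(G_k)^{[c_1]}_j(\hat z^j,T_k),\qquad z^n\le G_n^{[c_1]}(x,t).
\end{equation}
For $s\in S$, let $M_s$ be the set of monomials $\tau^a\mu$ that appear in some
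$(G_k)_s$ with $k>n$, where $\mu$ contains only variables that are in $S$ and
$\prec s$. Write $a^+=\max(a,1)$. Since $m\le t$ and $\sum_kT_k\le nt$, we have
$\sum_kT_k^a\le(nt)^{a^+}$. Summing \eqref{eq:window} over $k>n$ gives
\begin{equation}\label{eq:sum}
z^m_s\le z^n_s+c_2\sum_{\tau^a\mu\in M_s}t^{a^+}\mu(z^m).
\end{equation}

\noindent\emph{Constructing $\pi$.}
For each $s\in S$ and $\tau^a\mu\in M_s$ we choose an accelerated word $\beta$ of
type $(v,E,v)$ such that
\[
g^\beta_j\ge x_j\quad(j\in S),\qquad g^\beta_s\ge x_s+\tau^{a^+}\mu.
\]
Take a $k$ for which $\tau^a\mu$ appears in $(G_k)_s$. If $a\ge1$, let
$\beta=\omega_k$. If $a=0$, let $\rho=\omega_k^\circ$. Then $\mu$ is a monomial of
$f^\rho_s$ by (P1), and $S\subseteq S(f^\rho)$ by Lemma~\ref{lem:cycle}(b), so
$\beta=[\rho,s]$ will do.

List these words as $\beta_1,\dots,\beta_r$, grouped by $s$ in a linear order that
extends $\prec$. Put
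\[
\pi=\omega_n\beta_1\cdots\beta_r\omega_m.
\]
This has type $(v,E,v)$, and there are only finitely many possibilities for it.

Let $V^p$ be the map $g$ of the prefix $\omega_n\beta_1\cdots\beta_p$. Its
components in $S$ are non-decreasing in $p$. Suppose that the group of $s$ consists
of $\beta_{q+1},\dots,\beta_p$ (it may be empty). We show, by induction along the
linear order, that $z^m_s\le(V^p)^{[c]}_s(x,t)$ for some constant $c$. By the choice
of the $\beta$'s,
\begin{equation}\label{eq:boost}
V^p_s\ge(G_n)_s+\sum_{\tau^a\mu\in M_s}\tau^{a^+}\mu(V^q).
\end{equation}
The variables of each $\mu$ belong to earlier groups. So, by induction, the sum in
\eqref{eq:sum} is at most a constant times the sum in \eqref{eq:boost} at $\tau=t$.
Every monomial of the latter sum contains $\tau$, so the operation $[c]$ multiplies
it by $c$. The term $z^n_s$ is bounded by \eqref{eq:window}. This completes the
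induction.

Hence $z^m_s\le(V^r)^{[c]}_s(x,t)$ for all $s\in S$, with a common constant $c$. It
follows that
\[
z^m\le G_m^{[c_1]}\bigl((V^r)^{[c]}(x,t),\,t\bigr).
\]
For a component $j\in S$, this holds because $(G_m)_j\ge x_j$. For $j\notin S$, it
follows from \eqref{eq:window} with $k=m$. Now \eqref{eq:comp} gives
$z^m\le(g^\pi)^{[c_h]}(x,t)$, which proves the Claim.
\end{proof}

\section{Short Certificates}

The schedules of Lemma~\ref{lem:complete} may be very long. We now show that each
monomial of the bound has a short certificate.

Write a complete schedule as a string of edges and brackets. Nested accelerations
belong to nested loops, so at most $|\C|$ brackets are open at any time. These
strings are recognized by an automaton whose state holds the current node and, for
each open bracket, four items: its node, the index $i$, a guess of $S$, and a
Boolean matrix. The matrix is the support of the linear part of the steps read so
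far at that depth. It is updated by Boolean multiplication, the linear part of an
acceleration being the identity on $S$. At a closing bracket, the automaton checks
that it is back at the stored node and that the diagonal of the matrix is $S$. The
other conditions of rule (A) concern only the control-flow graph. States have
polynomial length, and transitions can be checked in polynomial time.

Give the automaton a bank of $n$ registers for each depth. The lowest bank
initially holds $x_1,\dots,x_n$, and the transitions act as follows.
\begin{itemize}
\item An edge applies its map to the top bank.
\item An opening bracket starts a new top bank. It copies the variables in
$S\setminus\{i\}$ into it and sets the others to $0$.
\item A closing bracket performs $\X_i:=\X_i+\X_\ell\cdot\X_i'$ in the bank below
the top, where $\X'_i$ is in the top bank. It sets the variables outside $S$ to $0$
and discards the top bank.
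\end{itemize}
After reading $\sigma$, the register $\X_o$ holds $f^\sigma_o$.

Finally, replace every sum by a nondeterministic choice of one summand. Each
register now holds $0$ or a monomial, and each transition computes at most one
product. We call the accepting runs of this automaton the \emph{certificates} of
$\C$. Let $A(\C)\subseteq\mathbb N^n$ be the set of exponent vectors of the
non-zero monomials $x^\alpha$ that certificates leave in $\X_o$.

\begin{theorem}\label{thm:monomials}
Let $\C$ be polynomially bounded. Then $A(\C)$ is finite, and
\[
W_\C(x)=\Theta\bigl(\max\{x^\alpha:\alpha\in A(\C)\}\bigr),
\]
where $\max\emptyset=0$. Every $\alpha\in A(\C)$ has a certificate of length
$2^{\poly(|\C|)}$. Consequently $\deg\C\le2^{2^{\poly(|\C|)}}$.
\end{theorem}

\begin{proof}
The result $x^\alpha$ of a certificate that reads $\sigma$ is a monomial of
$f^\sigma_o$. By Lemma~\ref{lem:sound}, $x^\alpha=O(W_\C)$. So the degrees of these
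monomials are bounded, and $A(\C)$ is finite.

Conversely, by Lemma~\ref{lem:complete}, $W_\C(x)\le cf^\sigma_o(x)$ for one of
finitely many complete schedules $\sigma$. Always choosing the summand that is
larger at $x$ loses a factor that depends only on $\sigma$. This proves the formula
for $W_\C$.

Now take a shortest certificate for $\alpha$. Call a register \emph{live} at a given
time if its content is used, through copies and products, in the final output. Live
registers are non-zero. Suppose that two times have the same state and the same set
$V$ of live registers. The segment between them expresses each new value in $V$ as
a monomial in the old values in $V$. Let $M_{ab}$ be the exponent of the old $a$ in
the new $b$. The matrix $M$ has no zero row, by liveness, and no zero column, since
there are no non-zero constants.

Repeating the segment $k$ times gives a certificate whose degree is at least the
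sum of the entries of $M^k$. All column sums of $M^k$ are positive. So if some row
sum of $M$ exceeded 1, the sum of the entries of $M^k$ would increase strictly with
$k$, and $A(\C)$ would be infinite. Hence $M$ is a permutation matrix.

Let $R$ be the number of registers. If the same state and live set occurred more
than $R!$ times, two of the occurrences would have identical live contents, and we
could cut out the segment between them. So the length is at most the number of
states times $2^RR!$, which is $2^{\poly(|\C|)}$. Each transition at most doubles
the largest degree.
\end{proof}

Call a certificate \emph{short} if it obeys this length bound. Its exponent vector
can be computed in exponential time.

\section{Complexity}

\subsection{Inclusion in the exponential hierarchy}

The degree of $\C$ is the largest $\alpha_1+\dots+\alpha_n$ over $\alpha\in A(\C)$.
It has exponentially many bits. We can find it by binary search, asking an NP oracle
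exponentially long questions of the form ``is there a short certificate of degree at
least $d$?''. So DEGREE COMPARISON is in $\ENP$.

\begin{lemma}\label{lem:convex}
For polynomially bounded $\C$ and $\D$, we have $W_\C=O(W_\D)$ if and only if every
$\alpha\in A(\C)$ is componentwise at most some convex combination of at most $n+1$
elements of $A(\D)$.
\end{lemma}

\begin{proof}
If $\alpha\le\sum_k\lambda_k\beta_k$ for a convex combination, then
$x^\alpha\le\max_kx^{\beta_k}$ for all $x\ge1$. If there is no such combination
then, by Carath\'eodory's theorem, $\alpha$ lies outside the downward closure of the
convex hull of $A(\D)$. A separating hyperplane gives $w\ge0$ with
$w\cdot\alpha>w\cdot\beta$ for all $\beta\in A(\D)$. Since $A(\D)$ is finite, we can
take the $w_i$ to be positive integers. The inputs $x_i=N^{w_i}$ then refute
$W_\C=O(W_\D)$.
\end{proof}

The condition says: for all short certificates of $\C$, there exist at most $n+1$
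short certificates of $\D$ for which a certain linear program is feasible. The
linear program has exponential size. So BOUND COMPARISON is in $\PiE$.

\subsection{Hardness}

Fix a deterministic one-tape machine $M$ that takes inputs $(z,u,v)$. Here $u$ has
$m$ bits and $v$ has $m'$ bits. The numbers $m,m'$ and a bound $L$ on the time and
space of $M$ are of the form $2^{\poly(|z|)}$. Given $z$, call $u$ \emph{valid} if
$M$ accepts $(z,u,v)$ for some $v$.

\paragraph{From computations to words.}
Write configurations as strings of $L$ symbols, each coded by a fixed number of
bits. Each symbol of the next configuration is a function of three adjacent symbols
of the present one. A halting configuration is its own successor.

Our alphabet has six letters, each consisting of a \emph{track} ($u$, $p$ or $q$)
and a bit. A word thus spells three bit strings $u,p,q$. We build a deterministic
automaton that reads the tracks in a fixed order, in three phases.
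\begin{enumerate}
\item It reads a string $d_0$ on track $q$, interleaved with $m$ bits on track $u$.
It checks that $d_0$ is the initial configuration for $(z,u,v)$, for some $v$.
\item For $i=0,\dots,L-1$, it reads a string $c_i$ on track $p$, interleaved with a
string $d_{i+1}$ on track $q$ that lags one symbol behind. It checks that $d_{i+1}$
results from $c_i$ by the local rule of $M$.
\item It reads $c_L$ on track $p$, and checks that it contains the accepting state.
\end{enumerate}
A failed check is merely recorded. There is no transition on a letter of the wrong
track, and none after the end. So all words that reach the end have the same length
$T$, and we call them \emph{full}.

In a full word, $p=c_0\cdots c_L$ and $q=d_0\cdots d_L$. Therefore
\begin{equation}\label{eq:valid}
u\text{ is valid}\iff\text{some full word with this $u$ passes the checks and has }p=q.
\end{equation}
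The automaton stores only counters and a few symbols. Its states are bit strings of
polynomial length. In polynomial time we can build a circuit that computes, from a
state and a letter, the next state and a bit saying whether the transition exists.
We include three \emph{acceptance bits} in the state:
\begin{center}
\begin{tabular}{ll}
$F_1$: & the word read is full;\\
$F_2$: & it is full and passes the checks;\\
$F_3$: & it is full, passes the checks, and $u$ ends in 1.
\end{tabular}
\end{center}

\paragraph{From words to exponents.}
Regard $u,p,q$ as binary numbers, and let $\bar u,\bar p,\bar q$ be the numbers
written by the complemented strings. For a full word, $u+\bar u=2^m-1$, and
$p+\bar p=q+\bar q=K$ for a constant $K$. Hence
\begin{equation}\label{eq:delta}
\Delta:=(p+\bar q)(\bar p+q)=K^2-(p-q)^2 .
\end{equation}
So a polynomial with nonnegative coefficients can test the one condition that the
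automaton cannot.

\begin{lemma}\label{lem:encode}
Fix polynomials $\Phi,\Psi$ in $u,\bar u,p,\bar p,q,\bar q$, not both zero, of
degree at most 3 and with nonnegative integer coefficients. Given $z$ and
$i\in\{1,2,3\}$, we can construct in polynomial time a polynomially bounded program
$\C_i$ with one loop, one reset and no addition, as follows. It reads only two
inputs $x,y$, and only $y$ if $\Phi=0$. For $x\ge1$ and $y\ge T$,
\[
W_{\C_i}=y^\kappa\cdot\max\{x^{\Phi(w)}y^{\Psi(w)}: w\text{ sets }F_i\},
\]
where $\kappa\ge2$ does not depend on $i$.
\end{lemma}

\begin{proof}
Let $J$ be the set of monomials of degree at most 3 in the six numbers, including
the monomial $1$. Appending a bit $b$ to track $u$ replaces $u$ by $2u+b$ and
$\bar u$ by $2\bar u+1-b$, and likewise for the other tracks. So for each letter $a$
there is a fixed nonnegative integer matrix $M^a$ with
\[
\mu(wa)=\sum_{\nu\in J}M^a_{\mu\nu}\,\nu(w)\qquad(\mu\in J).
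\]
Let $\theta$ be the largest row sum of these matrices.

The program begins with its only reset, \texttt{Z:=0}. Each state bit or wire $e$ of
the circuit has two variables $\mathtt E_e^0,\mathtt E_e^1$. To \emph{set} $e$ to
$b$ means to copy $\Y$ into $\mathtt E_e^b$ and $\mathtt Z$ into
$\mathtt E_e^{1-b}$.

There are also \emph{data variables} $\mathtt U$ and $\D_{\xi,\mu}$, for
$\xi\in\{x,y\}$ and $\mu\in J$. We omit those with $\xi=x$ if $\Phi=0$. After the
word $w$ has been simulated, they will satisfy
\begin{equation}\label{eq:inv}
\D_{\xi,\mu}=\mathtt U\cdot\xi^{\mu(w)}.
\end{equation}
Initially we set the state bits to the initial state, and assign $y$ to $\mathtt U$,
the value $y\xi$ to $\D_{\xi,1}$, and $y$ to every other $\D_{\xi,\mu}$.

Next comes $\texttt{loop}\ \Y$. Its body chooses a letter $a$ and does the following.
\begin{enumerate}
\item Set the wires for the letter to $a$, and assign $\mathtt G:=\Y$.
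\item For each gate in topological order, with input wires $e,e'$, choose bits
$b,b'$. Assign $\mathtt G:=\mathtt G\cdot\mathtt E_e^b\cdot\mathtt E_{e'}^{b'}$,
and set the gate's output wire to its value on $(b,b')$.
\item Multiply $\mathtt G$ by $\mathtt E^1_e$, where $e$ is the wire saying that the
transition exists. Copy the next state into the state variables.
\item Assign simultaneously
\[
\mathtt U:=\mathtt G\cdot\mathtt U^\theta,\qquad
\D_{\xi,\mu}:=\mathtt G\cdot\mathtt U^{\theta-\sum_\nu M^a_{\mu\nu}}
\prod_{\nu}\D_{\xi,\nu}^{M^a_{\mu\nu}} .
\]
\end{enumerate}
After the loop, the output is $\mathtt E^1_{F_i}\cdot\prod_\mu
\D_{x,\mu}^{\Phi_\mu}\D_{y,\mu}^{\Psi_\mu}$, where $\Phi_\mu,\Psi_\mu$ are the
coefficients of $\Phi,\Psi$.

Suppose that in some iteration a bit is chosen wrongly, or the transition does not
exist. Then $\mathtt G=0$, all data variables become zero and stay zero, and the
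output is zero.

In any other iteration $\mathtt G=y^\gamma$, where $\gamma$ is 2 plus twice the
number of gates, and \eqref{eq:inv} is preserved. After $t$ such iterations
$\mathtt U=y^{\kappa_t}$, where $\kappa_0=1$ and $\kappa_{t+1}=\theta\kappa_t+\gamma$.
This value does not depend on the word.

So a non-zero output arises only from a word $w$ that sets $F_i$, after exactly $T$
iterations. It equals $y^\kappa x^{\Phi(w)}y^{\Psi(w)}$, with
$\kappa=1+\kappa_T\sum_\mu(\Phi_\mu+\Psi_\mu)$. There are finitely many such words,
so the program is polynomially bounded. When $y\ge T$, each of them can be simulated.
\end{proof}

\paragraph{Degree comparison.}
Take an exponential-time machine with a SAT oracle. We may assume that on input $z$
it makes exactly $m-1$ queries and obeys its time bound, whatever the answers. Call
a sequence $b$ of $m-1$ answers \emph{supported} if, when the machine receives these
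answers, every query answered 1 is satisfiable.

The true sequence of answers is the lexicographically largest supported one. It is
supported, and a larger sequence answers 1 to an unsatisfiable query at the first
place where the two differ.

Choose $M$ so that $u$ is valid exactly when $u=br$, where $b$ is supported and the
bit $r$ is the machine's verdict under the answers $b$. The string $v$ supplies the
satisfying assignments. Then the machine accepts $z$ if and only if the largest
valid number $u^*$ is odd. Apply Lemma~\ref{lem:encode} with $\Phi=0$ and
\[
\Psi=(u+\bar u+1)\Delta+u .
\]
On full words, $\Psi=2^m\bigl(K^2-(p-q)^2\bigr)+u$. This equals $2^mK^2+u$ if $p=q$,
and is less than $2^mK^2$ otherwise. By \eqref{eq:valid},
\[
\deg\C_2=\kappa+2^mK^2+u^* .
\]
The program $\C_3$ has the same degree if $u^*$ is odd, and a smaller degree
otherwise. So $z$ is accepted if and only if $\deg\C_2\le\deg\C_3$.

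\paragraph{Bound comparison.}
For a language in $\PiE$, choose $M$ so that $z$ is in the language exactly when
every $u$ is valid. We place the values of $u$ on a parabola, so that the ratio of
$\log x$ to $\log y$ can single out any one of them. Apply Lemma~\ref{lem:encode}
with
\[
\Phi=u,\qquad\Psi=\Delta+\bar u(\bar u+2u).
\]
On full words, $\Psi=K'-u^2-(p-q)^2$, where $K'=K^2+(2^m-1)^2$. We compare $\C_1$
with $\C_2$.

Suppose that every $u$ is valid. For each $u$, the largest $\Psi$ is attained when
$p=q$. By \eqref{eq:valid}, it is attained by a word that passes the checks. So
$W_{\C_1}=W_{\C_2}$ on large inputs.

Suppose instead that some $u_0$ is not valid. Given a threshold $N_0$, put
$x=N_0y^{2u_0}$ and let $y$ grow. Up to a bounded factor, a full word contributes
$y$ to the power
\[
\kappa+2u_0\Phi+\Psi=\kappa+K'+u_0^2-(u-u_0)^2-(p-q)^2 .
\]
The program $\C_1$ attains the exponent $\kappa+K'+u_0^2$. By \eqref{eq:valid},
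$\C_2$ falls short of it by at least 1. So $W_{\C_1}\ne O(W_{\C_2})$.

Together with the upper bounds, this proves our main result.

\begin{theorem}\label{thm:main}
For polynomially bounded programs of $L_r$, BOUND COMPARISON is $\PiE$-complete and
DEGREE COMPARISON is $\ENP$-complete. Both remain hard for programs with one loop,
one reset and no addition. Two inputs suffice for the first problem, and one for the
second.
\end{theorem}

In the reduction $W_{\C_2}\le W_{\C_1}$, so deciding $W_\C=\Theta(W_\D)$ is
$\PiE$-complete as well.

\subsection{Without resets}

\begin{theorem}\label{thm:noreset}
A polynomially bounded program $\C$ without resets has degree at most
$2^{O(|\C|^2)}$. For such programs, both comparison problems are PSPACE-complete.
\end{theorem}

\begin{proof}
All contexts are now empty. Take a certificate with a non-zero result. Follow the
output backwards through the registers, selecting one operand at each product, and
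call the resulting path a \emph{thread}. Label each product by its edge or, if it
comes from a closing bracket, by its loop and its index $i$. There are $O(|\C|^2)$
labels. To bound the degree, it suffices to show that no thread meets a label twice.

Suppose that one does. Just after each of the two products, the automaton is at the
same node $v$, and the thread is in the same variable $\X_j$ of the top bank. Take
the part of the string after the first product, up to and including the second, and
delete its unmatched brackets. What remains is a schedule from $v$ to $v$.

The thread crosses each deleted bracket by moving to the variable of the same index
in the adjacent bank. It therefore gives a chain from $j$ to $j$ along this schedule.
If the second product is a closing bracket, then it is matched, because
accelerations of one loop are not nested. So in either case the last link is
non-linear. The rest of the string, treated in the same way, shows that $j$ is useful
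at $v$. This contradicts Lemma~\ref{lem:cycle}(a).

Exponent vectors thus have polynomially many bits. We can test $\alpha\in A(\C)$ in
nondeterministic polynomial space by simulating a certificate. A register that
exceeds the degree bound is not live, and is just marked as unusable. By Savitch's
theorem and Lemma~\ref{lem:convex}, both problems are in PSPACE.

For hardness we use the idea of~\cite{BH21}, coding truth values by $y$ and $y^2$.
It is PSPACE-hard to decide whether $k$ deterministic finite automata accept a common
word~\cite{Koz77}. We may assume that each has an accepting state. Give every state a
variable, holding $y^2$ for initial states and $y$ for the others. A loop with bound
$y$ chooses a letter. It simultaneously assigns to each state the value of a chosen
predecessor under that letter, or $y$ if there is none. The output is the product of
one chosen accepting state's variable from each automaton. For large $y$, it can be
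$y^{2k}$ if there is a common word, and it is at most $y^{2k-1}$ otherwise. Compare
this program with one that computes $y^{2k}$.
\end{proof}

\section{How much further can we go?}

\subsection*{Approximating the degree}

Polynomial space does suffice for the leading digits.

\begin{theorem}
Given a polynomially bounded $L_r$ program $\C$ of degree $d\ge1$ and an integer
$k\ge1$, we can compute, in space polynomial in $|\C|$ and $k$, a floating-point
number between $(1-2^{-k})d$ and $d$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the length bound for short certificates. Simulate a short
certificate, keeping only the degree of each non-zero register, rounded down to
$b=k+\lceil\log_2\Lambda\rceil+1$ significant bits. These floating-point numbers have
polynomial length. Each transition loses a factor of at most $1-2^{1-b}$, and
$(1-2^{1-b})^\Lambda\ge1-2^{-k}$. By Savitch's theorem, the largest rounded result can
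be found in polynomial space.
\end{proof}

\subsection*{Running time}

The two completeness results also hold for the worst-case number of atomic commands
executed, for programs where this number is polynomially bounded. For the upper
bounds, start a counter at zero and add a fresh input to it after every atomic
command, as in~\cite{BH20}. For the lower bounds, append
$\texttt{loop}\ \X_o\ \{\texttt{skip}\}$ to the programs of Lemma~\ref{lem:encode}.
Their running time becomes $\Theta(W_{\C_i}+y)$. Since $\kappa\ge2$, the term $y$ does
not affect the comparisons.

\subsection*{Beyond polynomials}

The promise of polynomial boundedness cannot be dropped from BOUND COMPARISON. Blondel
and Tsitsiklis~\cite{BT00} proved it undecidable whether all products of a given finite
set of nonnegative rational matrices are bounded. Write the matrices as $A_i/d$, with
$A_i$ integral. Let $\C$ start with the vector $(y,\dots,y)$, multiply it up to $y$
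times by chosen matrices $A_i$, and output the sum of its entries. Let $\D$ start with
$y$ and multiply it up to $y$ times by $d$. Then $W_\C=O(W_\D)$ exactly when the
products are bounded.

\subsection*{Other challenges}

Our reductions use many variables to hold the state of the automaton. We leave open
the complexity of comparison when the total number of variables is fixed. We also
leave open whether, for polynomially bounded programs, one can decide if the ratio of
the worst cases tends to 1.

\section{Conclusion}

A reset raises the cost of deciding polynomial boundedness from PTIME to PSPACE. We
have shown that it raises the cost of comparing polynomial bounds from PSPACE to the
second level of the exponential hierarchy. Zeros let a single loop simulate a
controller with exponentially many states, and multiplication records the
controller's history in the degree. For $L_r$, polynomial space is enough to decide
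whether the degree is finite and to approximate it. Unless PSPACE $=$ NEXP, it is not
enough to compare two degrees exactly.

\end{document}
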